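# Sliced Regression from an Arbitrary Prediction Rule: Under Smooth Designs, Dimension Reduction Is No Harder Than Prediction

Claude

*Autonomous unpublished manuscript*

Current Version: January 2027.

**Abstract**

Sliced regression (Wang and Xia, 2008, SR) estimates the central subspace (CS) exhaustively without the linearity condition, but its initial estimate suffers from the curse of dimensionality. We show that any sufficiently accurate prediction rule can supply that estimate. We assume that the directional scores of the unknown predictor density have bounded fourth moments, that the CS dimension is bounded, and that every CS direction carries a signal bounded away from zero. For each target accuracy there is an error tolerance that does not depend on the number $p$ of predictors. Given a rule that predicts the slices within this tolerance, we recover the CS dimension, and the CS to the target accuracy, from $O(p\log p)$ unlabeled observations and polynomially many evaluations of the rule. Neither the rule nor the link need be continuous, and the predictors need no moments. With a sufficiently smooth link and four moments, a refinement attains the optimal rate $\sqrt{p/n}$. When the true indices have exponential tails and the link is approximable by Lipschitz functions, polynomial regression supplies the rule, and the whole procedure takes polynomial time. Without the condition on the density, extracting a direction from a perfect rule is NP-hard.

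KEY WORDS: central subspace; curse of dimensionality; linearity condition; outer product of gradients; sliced regression

## 1. INTRODUCTION

Since Li (1991), estimators of the central subspace (Cook, 1998) have come in two main kinds. Inverse regression methods are easy to compute, but they need the linearity condition and can miss directions. Forward methods remove these restrictions by nonparametric smoothing. They include structure adaptation (Hristache et al., 2001; Dalalyan et al., 2008), MAVE (Xia et al., 2002), SR (Wang and Xia, 2008) and semiparametric estimation (Ma and Zhu, 2013).

Forward methods need a starting value. SR starts from an outer product of gradients (OPG) obtained by $p$-dimensional kernel smoothing. Wang and Xia (2008, Section 2.7) point out that this step suffers from the curse of dimensionality. The replacements they discuss are justified by the linearity condition, which SR was designed to avoid.

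Today one would try a forest, a neural network or a kernel machine in place of the smoother. Such methods may predict well, but they return a function of all $p$ variables, and a small prediction error does not control its gradient. Can a good prediction rule always be turned into a good dimension reduction?

The answers known to us restrict the design or the rule. Trivedi et al. (2014) difference a kernel estimate with $p$ fixed, and Yuan et al. (2023) smooth gradients under a known design. Radhakrishnan et al. (2024) iterate the OPG of a kernel machine, and Zhu et al. (2026) prove subspace recovery for kernel regression under a specific design. Polynomial-time methods exist for normal predictors (Damian et al., 2024, 2025) and for log-concave predictors (Diakonikolas et al., 2026). Closest to our question are De et al. (2021) and Diakonikolas et al. (2024), who extract low-dimensional structure from evaluations of an arbitrary function. They assume normal predictors and use a smoothing operator that preserves the normal distribution. With an unknown design, that operator is not available.

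We give a positive answer for every rule and every unknown design whose directional scores have bounded fourth moments, provided that each CS direction has a detectable effect. The method smooths the rule with a small Gaussian kernel and moves the kernel's covariance toward the resulting OPG matrix. The main fact is that, from every current covariance and up to a small error, this move points toward the projection onto the CS. The tolerated prediction error does not depend on $p$ or on the number of slices, and it depends only polynomially on the CS dimension.

Section 2 develops the method and states the results. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. THE METHOD

### 2.1. Model and Notations

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. Also, $\|W\|_q=(E|W|^q)^{1/q}$, $D$ denotes the Jacobian, and $\partial_v$ is the derivative along $v$.

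Let $X\in\mathbb R^p$ with $p\ge2$. Divide the range of the response $Y$ into $H$ slices, and let $z\in\mathbb R^H$ be the vector of slice indicators. Assume
$$E(z\mid X)=f(X)=G(U),\qquad U=B^\top X, \tag{2.1}$$
where the columns of the $p\times d$ matrix $B$ form an orthonormal basis of the CS of $z$. The link $G:\mathbb R^d\to\mathbb R^H$ is measurable, with $|G|\le1$. Our targets are $d$ and $P=BB^\top$.

A *prediction rule* is any measurable map $m:\mathbb R^p\to\mathbb R^H$ with $|m|\le1$. Its error is
$$\operatorname{err}(m)=\|m(X)-f(X)\|_2 .$$
We only evaluate $m$ at points of our choice. If $m$ was trained on data, those data are independent of the observations used below.

For a positive definite matrix $S$, let $G_S$ be the convolution of $G$ with $N(0,S)$. Our two basic conditions involve a known constant $K\ge1$.

**(C1)** $X$ has a weakly differentiable density $\pi$ with $\nabla\pi=\pi\ell$, and $\|v^\top\ell(X)\|_4\le K$ for every unit vector $v$.

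**(C2)** $1\le d\le K$. For every unit $c\in\mathbb R^d$ there is a $C^1$ map $\psi:\mathbb R^d\to\mathbb R^H$ with $|\psi|\le1$ and $|\partial_c\psi|\le1$ such that
$$E\langle\psi(U),\partial_cG_S(U)\rangle\ge 1/K\qquad\text{whenever } \operatorname{tr}S\le K^{-2}.$$

We call a design satisfying (C1) *smooth*. The score $\ell$ is unknown and is never estimated. Condition (C2) asks that some weighted average derivative be nonzero in each CS direction.

### 2.2. The Motivation

Condition (C2) extends the full-rank property in Proposition 2 of Wang and Xia (2008) to links that have no derivatives.

**Proposition 1.** *Assume (C1).*

*(i) Suppose $G$ is $C^2$, its first and second derivatives along unit vectors are bounded by $L\ge1$, and $E\{DG(U)^\top DG(U)\}\succeq\lambda I$. Then (C2) holds for $K\ge\max(d,2L^2/\lambda)$.*

*(ii) Suppose instead that $G$ is only measurable, and that $U$ has a continuous positive density on a convex open set $O$ of probability one. Then (C2) holds for some $K$ depending only on $G$ and the law of $U$.*

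*Remark 2.1.* Suppose the indices of the CS of $Y$ satisfy the density condition in (ii). For nested slicings whose cut points become dense, the CS of $z$ eventually equals that of $Y$. Indeed, the directions along which all slice probabilities have zero distributional derivative on $O$ form a decreasing sequence of subspaces, and their intersection is $\{0\}$.

To see the difficulty, let $X$ be standard normal, and smooth $m$ with the kernel $N(0,h^2I)$. A jump of height $\epsilon$ across an irrelevant hyperplane costs only $\epsilon$ in prediction error. It contributes an eigenvalue of order $\epsilon^2/h$ to the OPG matrix, so $h$ cannot tend to zero. But for fixed $h$ and large $p$, the kernel evaluates $m$ outside the thin shell that carries $X$, where $m$ is arbitrary.

We therefore bound the *total* variance of the kernel and let the procedure allocate it. Define
$$\mathcal F=\{A: 0\preceq A\preceq I,\ \operatorname{tr}A\le K\},\qquad \Sigma_A=h^2(A+I/p).$$
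For a bounded function $\phi$, put $\phi_A(x)=E\phi(x+Z)$ with $Z\sim N(0,\Sigma_A)$. Let
$$\Omega(A)=E\{Dm_A(X)^\top Dm_A(X)\},\qquad \rho=1/(8K^2).$$

**Proposition 2.** *Assume (C1) and (C2). If $h\le1/(3K^3)$ and $\operatorname{err}(m)\le h^3$, then for every $A\in\mathcal F$,*
$$\langle P-A,\ \Omega(A)-\rho I\rangle\ \ge\ \rho\,|A-P|^2-60K^6h. \tag{2.2}$$

The matrix $\Omega(A)$ may have many large spurious eigenvalues. However, prediction errors can substantially inflate it only in directions that the kernel barely smooths, and $A$ gives those directions little weight. Nor can they substantially deflate it along the CS.

### 2.3. An Initial Estimate

Fix an accuracy $\delta\in(0,1)$ and a failure probability $\alpha\in(0,1)$. Set
$$h=\frac{\delta^2}{3000K^8},\qquad \eta=\frac{h^5}{p},\qquad T=\Big\lceil\frac{p\log(2p/\alpha)}{h^6}\Big\rceil,\qquad N=\Big\lceil\frac{4p^3}{h^6}\Big\rceil. \tag{2.3}$$
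Let $X_1,\dots,X_T$ be independent copies of $X$. Starting from $A_1=I/p$, repeat Steps 1–3 for $t=1,\dots,T$.

**Step 1:** Draw $Z_1,\dots,Z_N$ independently from $N(0,\Sigma_{A_t})$. Let $\hat J_t$ be the projection of
$$N^{-1}\sum_{i=1}^N m(X_t+Z_i)Z_i^\top\Sigma_{A_t}^{-1}$$
onto the Frobenius ball of radius $R=\sqrt p/h$. Put $M_t=\hat J_t^\top\hat J_t$.

**Step 2:** Compute $\tilde A_t=\exp\{\log A_t+\eta(M_t-\rho I)\}$.

**Step 3:** Obtain $A_{t+1}$ by replacing each eigenvalue $\tilde a_i$ of $\tilde A_t$ with $\min(1,\omega\tilde a_i)$. Here $\omega$ is the largest number in $(0,1]$ for which $\operatorname{tr}A_{t+1}\le K$.

**Step 4:** After the last iteration, let $\hat P_0$ project onto the eigenvectors of $\bar A=T^{-1}\sum_{t\le T}A_t$ whose eigenvalues exceed $1/2$. Estimate the CS dimension by $\hat d=\operatorname{rank}\hat P_0$.

*Remark 2.2.* Steps 2 and 3 adapt the capped matrix exponentiated gradient update of Warmuth and Kuzmin (2008). The set $\mathcal F$ was used for dimension reduction by Dalalyan et al. (2008). Structure adaptation widens its kernel along directions that appear irrelevant. Our kernel widens along directions that appear relevant, which tests whether their gradients survive smoothing.

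### 2.4. The Refined Estimate

The refinement uses two further conditions.

**(C3)** $H\le K$. For a known integer $s\ge2$ with $s>d/2$, the link is $C^s$, and its derivatives of orders $1,\dots,s$ along unit vectors are bounded by $K$.

**(C4)** $E(v^\top X)^4\le K$ for every unit vector $v$.

Split $n$ labeled observations into three equal parts. On the first, compute $\hat P_0$ with $\alpha=1/n$ and a small constant $\delta$. Let $V$ be an orthonormal basis matrix of its range.

On the second part, choose a pilot link $\hat g$ minimizing $\sum_i|z_i-g(V^\top X_i)|^2$ over a finite set $\mathcal G$. The members of $\mathcal G$ are $C^2$, with values and first two derivatives bounded by a constant depending only on $K$. Every link satisfying (C3) must be within $\delta$ of some member on the ball of radius $1/\delta$. Cubic splines with coefficients in a finite grid will do, and $\mathcal G$ depends on neither $n$ nor $p$.

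From the third part, take disjoint blocks of sizes $n_j=\lfloor n/(6j^2)\rfloor$, in the order $j=\lceil\log_2n\rceil,\dots,2,1$. Start with $\beta=V$. On each block, put $W_i=\beta^\top X_i$ and minimize
$$\sum_{i:\,W_i\in Q}\big|z_i-a(W_i)-D\hat g(W_i)\Theta^\top X_i\big|^2 \tag{2.4}$$
over $a$ and $\Theta$. Then replace $\beta$ by $\beta+\hat\Theta$.

Here $Q$ is a large fixed cube, and $\Theta$ ranges over the $p\times\hat d$ matrices with $V^\top\Theta=0$. The function $a$ ranges over piecewise polynomials of degree less than $s$, on a grid in $Q$ with mesh of order $n^{-1/(2s)}$. Thus (2.4) is a linear least squares problem, a series version of the MAVE and SR updates. The final estimate $\hat P$ projects onto the span of the last $\beta$.

### 2.5. Theoretical Results

Running times count real arithmetic operations, elementary functions, normal draws and eigendecompositions.

**Theorem 1.** *Assume (C1) and (C2), and use the constants (2.3). For every prediction rule with $\operatorname{err}(m)\le h^3$, with probability at least $1-\alpha$,*
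$$\hat d=d\qquad\text{and}\qquad|\hat P_0-P|\le\delta .$$
*The procedure uses $T$ unlabeled observations and $TN$ evaluations of $m$. Its remaining cost is polynomial in $p$, $H$, $K$, $1/\delta$ and $\log(1/\alpha)$.*

The next theorem shows that a fixed prediction error suffices for a parametric rate. The rule need not be consistent.

**Theorem 2.** *Assume (C1)–(C4). There are positive constants $\epsilon_0$ and $C$, and choices of $\delta$ and $Q$, depending only on $K$ and $s$, with the following property. Let $\operatorname{err}(m)\le\epsilon_0$, $n\ge3$, $n\ge Cp\log^3n$ and $0\le\tau\le\log n$. Then, with probability at least $1-e^{-\tau}-C(\log n)^3/n$,*
$$\hat d=d\qquad\text{and}\qquad|\hat P-P|\le C\sqrt{(p+\tau)/n}.$$
*The running time and the number of evaluations of $m$ are polynomial in $n$ and $p$.*

*Remark 2.3.* The rate is optimal. Take $X\sim N(0,I)$, $d=1$, $H=2$ and $G_1(u)=1/2+(\sin u)/4$. The Kullback–Leibler divergence between directions $b$ and $b'$ is $O(n|b-b'|^2)$, so Fano's inequality gives the usual lower bound of order $\sqrt{p/n}$. For $s=2$, condition (C3) requires $d\le3$, the range in which Wang and Xia obtain $\sqrt n$-consistency.

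To compare prediction with dimension reduction, consider a family of models in which $p$ varies. Call it *regular* if both of the following hold:

- Conditions (C1), (C2) and $H\le K$ hold with a common $K$.
- For every $\epsilon>0$ there is an $L$ such that each link is within $\epsilon$ of an $L$-Lipschitz function, in $L^2$ of the law of $U$.

The second requirement is automatic when the link and the law of $U$ are fixed.

Call a task *tractable with $n(p)$ observations* if, for every $\epsilon>0$, some polynomial-time algorithm using $O(n(p))$ observations has error at most $\epsilon$ with probability at least $1-\epsilon$, throughout the family. For prediction, the output is a rule computable in polynomial time, and the error is $\operatorname{err}(m)$. For dimension reduction, the output is a projection, and the error is its distance from $P$.

**Theorem 3.** *Consider a regular family.*

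*(i) Let $n(p)\ge p\log p$. If prediction is tractable with $n(p)$ observations, so is dimension reduction. The converse holds if $E(v^\top X)^2\le K$ for all unit $v$.*

*(ii) Suppose $E\exp(|U|/K)\le K$. For every $\delta\in(0,1)$ there are constants $\kappa$ and $C$, independent of $p$, and a polynomial-time estimator with the following property. If $n\ge3$ and $n\ge Cp^\kappa\log^3n$, it finds $d$ and has error at most $\delta$, with probability at least $1-C/n$. If (C3) and (C4) also hold, then for some fixed $\kappa$ its refinement satisfies the conclusion of Theorem 2.*

Part (ii) needs no externally supplied rule. Its first assertion places no tail condition on $X$ outside the CS.

*Remark 2.4.* The exponent $\kappa$ depends on the family and is not claimed to be sharp. Some such dependence is expected. Already for normal predictors and smooth links, Damian et al. (2024) prove statistical query and low-degree lower bounds with arbitrarily large exponents.

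## 3. EXAMPLES

*Example 1 (smooth designs).* The score of a mixture is the conditional expectation of the component scores. Hence (C1) holds uniformly in $p$ for multivariate $t$ distributions with fixed degrees of freedom. It also holds for $X=X_0+\xi$, where $X_0$ is *any* random vector and $\xi\sim N(0,I)$ is independent of it.

Condition (C1) also holds for independent coordinates whose scores have bounded fourth moments, such as Cauchy or log-normal variables. It is preserved by linear maps with bounded inverse. The normal and normal mixture designs of Wang and Xia (2008) are covered, but their uniform design is not.

*Example 2 (a discontinuous link and no mean).* Take the first simulation model of Wang and Xia, $Y=1/U+0.2\varepsilon$, with $U$ and $\varepsilon$ independent standard normal variables, and slice at zero. The slice probabilities jump at $u=0$. Let $X$ be an unknown rotation of $(U,\gamma(U)+\xi)$. Here $\gamma$ is any 1-Lipschitz curve in $\mathbb R^{p-1}$, and $\xi$ is an independent vector of independent standard Cauchy variables.

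The density is $\pi_U(u)\pi_\xi\{w-\gamma(u)\}$ before rotation, so (C1) holds with an absolute constant. Proposition 1(ii) gives (C2). By Theorem 3(ii), the direction can be estimated to any fixed accuracy in time polynomial in $p$, although $X$ has no mean.

*Example 3 (NP-hardness without (C1)).* Given a 3-uniform hypergraph whose vertices can be signed so that every edge contains both signs, it is NP-hard to find signs that split 97% of the edges (Guruswami, 2004). Take such a hypergraph on $p$ vertices, none isolated. Let $\nu$ be the probability vector proportional to the degrees, and put $w_i=e_i/\sqrt{\nu_i}$, where $e_i$ is the $i$th coordinate vector.

With probability $1/2$, let $w=w_i$ with $i\sim\nu$. Otherwise let $w=w_i+w_j+w_l$ for a uniformly chosen edge. Set $X=\xi w$ with an independent $\xi\sim N(0,1)$. Then $E(v^\top X)^2\le5$ for unit $v$.

Take $H=2$ and $G_1(u)=(1+\cos u)/2$. Since $\xi$ can be read from any nonzero coordinate of $X$, the rule $m(X)=G(\xi)$ is explicit. We have $m(X)=G(b^\top X)$ almost surely exactly when $|b^\top w|=1$ for every possible $w$. This says that $b_i=\pm\sqrt{\nu_i}$, with signs that split every edge. Each such $b$ is a unit vector with $b^\top X\sim N(0,1)$, and it satisfies (C2).

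If $|\hat b-b|\le0.1$, the vertices at which $\hat b$ has the wrong sign have $\nu$-mass at most $0.01$. The signs of $\hat b$ then split at least 97% of the edges. Approximating *any* such direction is therefore NP-hard under randomized reductions, even with a perfect rule.

## 4. CONCLUDING REMARKS

For regular families with smooth designs and bounded second moments, exhaustive dimension reduction and prediction are tractable at the same sample sizes from $p\log p$ upward. In this setting, every advance in prediction yields an initial estimate for SR that is free of the linearity condition.

The constants in (2.3) were chosen for short proofs and are far too conservative for practice. We have not studied finite-sample performance. Condition (C1) excludes discrete predictors and densities that jump at a boundary. We also leave open whether prediction itself takes polynomial time for general links when the true indices have only polynomial tails.

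## APPENDIX A. PROOF OF PROPOSITION 1

For (i), take $\psi=\partial_cG/L$. Since $|\partial_cG_S-\partial_cG|\le L\sqrt{\operatorname{tr}S}\le L/K$, the expectation in (C2) is at least $\lambda/L-L/K\ge1/K$.

For (ii), the density $\pi_U$ belongs to $W^{1,1}$ by (C1) and Fubini's theorem. Fix a unit vector $c$. If the distributional derivative $\partial_cG$ vanished on $O$, convexity would make $G(U)$ a function of $(I-cc^\top)U$. This contradicts the minimality of the CS. Hence $-\int\langle G,\partial_c\varphi\rangle>0$ for some smooth $\varphi$ with compact support in $O$.

The mollifications $\psi$ of $\varphi/\pi_U$ converge to it uniformly and in $W^{1,1}$, with supports in a fixed compact subset of $O$. Thus $\psi\pi_U\to\varphi$ in $W^{1,1}$. Choose one with $-\int\langle G,\partial_c(\psi\pi_U)\rangle>0$, and rescale it so that $|\psi|,|D\psi|\le1$. For a unit vector $c'$,
$$E\langle\psi(U),\partial_{c'}G_S(U)\rangle=-\int\big\langle G,\{\partial_{c'}(\psi\pi_U)\}_S\big\rangle .$$
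Translation is continuous in $L^1$, so the right side has a positive limit as $(c',S)\to(c,0)$. A finite cover of the unit sphere now gives (C2). ∎

## APPENDIX B. PROOFS OF PROPOSITION 2 AND THEOREM 1

### B.1. Three Elementary Facts

Under (C1), difference quotients of $\pi$ converge in $L^1$. Therefore
$$E\,\partial_v\phi(X)=-E\{\phi(X)\,v^\top\ell(X)\} \tag{B.1}$$
for every bounded measurable $\phi$ that is $C^1$ along $v$ with bounded derivative. This is the identity behind average derivative estimation (Härdle and Stoker, 1989).

Next let $0\le\phi\le1$ be measurable, and put $F(t)=E\phi(X+tv)$. For the same reason, $F'(t)=-E\{\phi(X+tv)v^\top\ell(X)\}$. Hölder's inequality gives $|F'|\le K|v|F^{3/4}$. Hence $F(1)^{1/4}\le F(0)^{1/4}+K|v|/4$, and
$$E\phi(X+v)\le8E\phi(X)+K^4|v|^4/32. \tag{B.2}$$

Finally, let $\phi:\mathbb R^p\to\mathbb R^H$ be bounded, and write $Z=\Sigma_A^{1/2}\xi$ with $\xi$ standard normal. Then $D\phi_A(x)\Sigma_A^{1/2}=E\{\phi(x+Z)\xi^\top\}$. Pair this matrix with any $M$ satisfying $|M|=1$, and use $\|M\xi\|_2=1$ and $\|M\xi\|_4\le3^{1/4}$. We obtain
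$$|D\phi_A(x)\Sigma_A^{1/2}|\le\min\big\{\sup|\phi|,\ 2\|\phi(x+Z)\|_{4/3}\big\}. \tag{B.3}$$

### B.2. Proof of Proposition 2

Put $e=m-f$, and let $Z\sim N(0,\Sigma_A)$ be independent of $X$. We have $E|Z|^4\le3(\operatorname{tr}\Sigma_A)^2\le12K^2h^4$. Applying (B.2) to $|e/2|^{4/3}$ gives $E|e(X+Z)|^{4/3}\le9K^6h^4$. By Jensen's inequality,
$$\|e_A(X)\|_{4/3}\le\zeta:=\|e(X+Z)\|_{4/3}\le6K^5h^3. \tag{B.4}$$

*An upper bound along $A$.* Since $h^2A\preceq\Sigma_A$, (B.3) gives
$$|Dm_AA^{1/2}|\le1/h,\qquad|Df_AA^{1/2}|\le1/h,\qquad E|De_A(X)A^{1/2}|\le2\zeta/h .$$
Factoring a difference of squares yields
$$\langle A,\Omega(A)\rangle\le E|Df_A(X)A^{1/2}|^2+4\zeta/h^2 .$$
Choose an orthonormal basis $b_1,\dots,b_d$ of the CS that diagonalizes $PAP$, with eigenvalues $a_j\in[0,1]$. Write $\partial_j=\partial_{b_j}$. We have $f_A(x)=G_S(B^\top x)$ with $S=B^\top\Sigma_AB$, so $Df_A=Df_AP$. The last display becomes
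$$\langle A,\Omega(A)\rangle\le\sum_ja_jE|\partial_jf_A(X)|^2+4\zeta/h^2. \tag{B.5}$$

*A matching lower bound along the CS.* The variables $b_j^\top Z$ are independent, with variances $v_j=h^2(a_j+1/p)$. Differentiating their normal densities gives $|\partial_jf_A|\le v_j^{-1/2}$ and $|\partial_j^2f_A|\le\sqrt2/v_j$. Apply (B.1) to $\langle\partial_jf_A,e_A\rangle$, and then use Hölder's inequality and (B.4):
$$|E\langle\partial_jf_A,\partial_je_A\rangle|\le\big(\sqrt2/v_j+K/\sqrt{v_j}\big)\zeta\le3\zeta/v_j .$$
The last step uses $K\sqrt{v_j}\le1$. Now $|\partial_jm_A|^2\ge|\partial_jf_A|^2+2\langle\partial_jf_A,\partial_je_A\rangle$ and $a_j\le v_j/h^2$. Therefore
$$a_jE|\partial_jm_A|^2\ge a_jE|\partial_jf_A|^2-6\zeta/h^2. \tag{B.6}$$

*A strictly positive lower bound.* Take $\psi$ from (C2) for $c=B^\top b_j$. This is permitted because $\operatorname{tr}S\le2Kh^2\le K^{-2}$. Applying (B.1) to $\langle\psi(B^\top x),e_A(x)\rangle$ gives
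$$E\langle\psi(U),\partial_jm_A(X)\rangle\ge1/K-(1+K)\zeta\ge1/(2K).$$
Since $|\psi|\le1$, it follows that
$$E|\partial_jm_A|^2\ge1/(4K^2)=2\rho. \tag{B.7}$$

Write $\langle P,\Omega(A)\rangle=\sum_j\{a_j+(1-a_j)\}E|\partial_jm_A|^2$. Use (B.6) for the terms with weight $a_j$, use (B.7) for the others, and subtract (B.5). This gives
$$\langle P-A,\Omega(A)\rangle\ge2\rho(d-\langle P,A\rangle)-(6d+4)\zeta/h^2 .$$
The error term is at most $60K^6h$. Subtract $\rho(d-\operatorname{tr}A)$ from both sides. Since $A^2\preceq A$, we have $d-2\langle P,A\rangle+\operatorname{tr}A\ge|A-P|^2$. This proves (2.2). ∎

### B.3. Proof of Theorem 1

Put $\theta=\eta R^2=h^3$. Define $\xi_t=\langle P,M_t\rangle$ and $\xi'_t=\langle A_t,M_t\rangle$, both of which lie in $[0,R^2]$. Let $\mu_t$ and $\mu_t'$ be their conditional means given the preceding iterations.

*Monte Carlo error.* By (B.3), $|Dm_A|\le R$ everywhere. Before projection, the estimate in Step 1 is unbiased for $Dm_{A_t}(X_t)$. Its mean squared error is at most $\operatorname{tr}(\Sigma_{A_t}^{-1})/N\le p^2/(h^2N)$, and projection cannot increase it.

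Hence $\mu_t$ and $\mu'_t$ differ from $\langle P,\Omega(A_t)\rangle$ and $\langle A_t,\Omega(A_t)\rangle$, respectively, by at most $2Rp/(h\sqrt N)\le h$. By (B.3) and Proposition 2,
$$\mu'_t\le2/h^2,\qquad \mu_t-\mu_t'-\rho\operatorname{tr}(P-A_t)\ge\rho|A_t-P|^2-62K^6h. \tag{B.8}$$

*A potential.* For positive definite $A$, let $\Psi(A)=\operatorname{tr}A-\langle P,\log A\rangle$. Then $\Psi(A_t)\ge0$, and $\Psi(A_1)=1+d\log p$.

Step 3 does not increase $\Psi$. To see this, let $a_i=\min(1,\omega\tilde a_i)$. The matrix $\log\tilde A_t-\log A_{t+1}$ has eigenvalues $\nu+u_i$, where $\nu=-\log\omega\ge0$ and $u_i\ge0$. Moreover, $u_i>0$ only if $a_i=1$, and $\nu>0$ only if $\sum a_i=K\ge d$. Thus
$$\langle P,\log\tilde A_t-\log A_{t+1}\rangle\le\nu d+\sum_iu_i\le\sum_ia_i\log(\tilde a_i/a_i)\le\sum_i(\tilde a_i-a_i),$$
which says that $\Psi(A_{t+1})\le\Psi(\tilde A_t)$.

For Step 2, use the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric matrices. Combine it with $e^x\le1+x+x^2$ for $|x|\le1$, and with $(M_t-\rho I)^2\preceq R^2M_t+\rho^2I$. The result is
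$$\operatorname{tr}\tilde A_t\le\operatorname{tr}A_t+\eta\{(1+\theta)\xi'_t-\rho\operatorname{tr}A_t+h\}.$$
Also $\langle P,\log\tilde A_t-\log A_t\rangle=\eta(\xi_t-\rho d)$. Summing the changes in $\Psi$ gives
$$\sum_t\{\xi_t-(1+\theta)\xi'_t-\rho\operatorname{tr}(P-A_t)\}\le(1+d\log p)/\eta+Th. \tag{B.9}$$

*Sampling error.* The same scalar inequality bounds the conditional means of $e^{-\eta\xi_t}$ and $e^{\eta\xi'_t}$ by $e^{-\eta(1-\theta)\mu_t}$ and $e^{\eta(1+\theta)\mu'_t}$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-\alpha$,
$$\sum_t\xi_t\ge(1-\theta)\sum_t\mu_t-\frac{\log(2/\alpha)}\eta,\qquad\sum_t\xi'_t\le(1+\theta)\sum_t\mu'_t+\frac{\log(2/\alpha)}\eta .$$
Insert these bounds in (B.9), and use $\eta T\ge h^{-1}\log(2p/\alpha)$:
$$T^{-1}\sum_t\{(1-\theta)\mu_t-(1+\theta)^2\mu_t'-\rho\operatorname{tr}(P-A_t)\}\le6Kh .$$
By the first bound in (B.8), each summand is at least $(1-\theta)\{\mu_t-\mu'_t-\rho\operatorname{tr}(P-A_t)\}-9h$. Since $1-\theta\ge1/2$, the second bound in (B.8) and convexity give
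$$\rho|\bar A-P|^2\le\rho\,T^{-1}\sum_t|A_t-P|^2\le92K^6h .$$

The matrix $\hat P_0$ is a nearest orthogonal projection to $\bar A$. Hence
$$|\hat P_0-P|^2\le4|\bar A-P|^2\le2944K^8h\le\delta^2 .$$
Projections of different ranks are at distance at least one, so $\hat d=d$. The stated costs follow from (2.3). ∎

## APPENDIX C. PROOF OF THEOREM 2

Constants depend only on $K$ and $s$. They do not depend on $\delta$, except in failure probabilities and lower bounds on sample sizes.

**Lemma.** *Let $v$ be a unit vector. Let $q$ be measurable and $C^2$ along $v$, with $|\partial_vq|,|\partial_v^2q|\le M$. Under (C1), for every $t>0$,*
$$E\{\partial_vq(X)\}^2\le M^2\Pr\{|q(X)|>t\}+2tM(K+1).$$

*Proof.* Choose a nondecreasing $C^1$ function $\chi$ with $|\chi|\le2t$, $\chi'\le1$, and $\chi'=1$ on $[-t,t]$. Applying (B.1) to $\chi(q)\partial_vq$ gives $E\{\chi'(q)(\partial_vq)^2\}\le2tM(K+1)$. The lemma follows. ∎

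*The pilot.* Take $\epsilon_0=h^3$. By Theorem 1, we may condition on $\hat d=d$ and $|VV^\top-P|\le\delta\le1/2$. Put
$$\beta^*=B(V^\top B)^{-1},\qquad g(u)=G(B^\top Vu).$$
Then $f(x)=g(\beta^{*\top}x)$, $V^\top\beta^*=I$, and $g$ satisfies (C3). In terms of the principal angles $\vartheta_j$ between the two subspaces, $|\beta^*-V|^2=\sum\tan^2\vartheta_j\le\delta^2$. Letting $S\to0$ in (C2) shows that $E(DG^\top DG)(U)\succeq K^{-2}I$. Hence $E(Dg^\top Dg)(\beta^{*\top}X)\succeq cI$.

By (C4), some member of $\mathcal G$, evaluated at $V^\top X$, is within $C\delta$ of $f(X)$ in $L^2$. Hoeffding's inequality over $\mathcal G$ gives $\|\hat g(V^\top X)-f(X)\|_2\le C\delta$, outside an event of probability $Ce^{-cn}$. We condition on this bound.

Fix any $\beta$ with $V^\top\beta=I$ and $\Delta:=|\beta-\beta^*|\le\delta$, and put $W=\beta^\top X$. The Lipschitz bounds give $\|\hat g(W)-g(W)\|_2\le C\delta$. Apply the lemma to the coordinates of $(\hat g-g)(\beta^\top x)$, along the columns of $V$, with $t=\delta^{2/3}$. For small $\delta$,
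$$E|D\hat g(W)-Dg(W)|^2\le C\delta^{2/3},\qquad E\{D\hat g(W)^\top D\hat g(W)\}\succeq cI. \tag{C.1}$$

*Conditioning of the least squares problem.* We use the small-ball method of Koltchinskii and Mendelson (2015). Let $V^\top\Theta=0$ and $|\Theta|=1$, let $a$ be measurable, and put
$$q(x)=a(\beta^\top x)+D\hat g(\beta^\top x)\Theta^\top x .$$
Take a leading left singular vector $v_0$ of $\Theta$, and set $v=v_0-V\beta^\top v_0$. Then $\beta^\top v=0$, $|\Theta^\top v|\ge d^{-1/2}$ and $1\le|v|\le C$.

Thus $\partial_vq=D\hat g(W)\Theta^\top v$ and $\partial^2_vq=0$. By (C.1) and the lemma, some coordinate $q_k$ satisfies $\Pr\{|q_k(X)|>c_1\}\ge3c_1$, where $c_1>0$ is a constant. By (C4), we can fix $Q$ so that $\Pr(W\notin Q)\le c_1$.

When $a$ is restricted as in (2.4), the sets $\{x:\beta^\top x\in Q,\ |q_k(x)|>c_1\}$ form a class of VC dimension at most $C(p+n^{d/(2s)})$. Consider a block of size $n'$ exceeding a sufficiently large multiple of this number. By the VC inequality, outside an event of probability $Ce^{-cn'}$,
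$$\sum_{i:\,W_i\in Q}|a(W_i)+D\hat g(W_i)\Theta^\top X_i|^2\ge c_1^3\,n'|\Theta|^2 \tag{C.2}$$
simultaneously for all admissible $a$ and $\Theta$.

*One update.* Put $\Theta^*=\beta^*-\beta$ and $\Gamma=\Theta^{*\top}X$. Let $a^*$ be the piecewise Taylor approximation of $g$. On $\{W\in Q\}$,
$$z=a^*(W)+D\hat g(W)\Gamma+r_1+r_2+\varepsilon .$$
Here $\varepsilon=z-f(X)$, $|r_1|\le Cn^{-1/2}$, and $r_2=g(W+\Gamma)-g(W)-D\hat g(W)\Gamma$. Taylor's theorem gives
$$|r_2|\le C|\Gamma|\min\{1,\ |\Gamma|+|D\hat g(W)-Dg(W)|\}.$$
By (C4), (C.1) and the Cauchy–Schwarz inequality, $E|r_2|^2\le C\delta^{1/3}\Delta^2$ and $E|r_2|^4\le C\Delta^4$. By Chebyshev's inequality, the block average of $|r_2|^2$ is at most $C\delta^{1/3}\Delta^2$, outside an event of probability $C/n'$.

Stack the observations with $W_i\in Q$. Let $\mathcal L\Theta$ be the residual of the vector $(D\hat g(W_i)\Theta^\top X_i)_i$ after regression on the piecewise polynomials. Let $\Pi$ project onto the range of $\mathcal L$, which has dimension at most $pd$. The normal equations give
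$$\mathcal L(\hat\Theta-\Theta^*)=\Pi(r_1+r_2+\varepsilon),$$
and (C.2) gives $|\mathcal L\Theta|^2\ge c_1^3n'|\Theta|^2$.

Given the predictors, the $\varepsilon_i$ are independent, centered and bounded. Hoeffding's inequality and a $1/2$-net of the unit sphere in the range of $\Pi$ show that $|\Pi\varepsilon|^2\le C(p+\tau')$ with probability at least $1-e^{-\tau'}$. The new error therefore satisfies
$$\Delta_{\rm new}\le C\delta^{1/6}\Delta+C\sqrt{(p+\tau')/n'}. \tag{C.3}$$
Now fix $\delta$ so small that $C\delta^{1/6}\le1/2$.

*Iteration.* Apply (C.3) to block $j$ with $\tau'=\tau+j$, conditionally on the earlier blocks. Since $s>d/2$ and $n\ge Cp\log^3n$, every block is large enough for (C.2). The second term of (C.3) is also at most $\delta/2$, so all iterates satisfy $\Delta\le\delta$. The final error is at most
$$\delta/n+C\sum_{j\ge1}2^{1-j}j\sqrt{(p+\tau+j)/n}\le C\sqrt{(p+\tau)/n}.$$
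The failure probabilities sum to at most $e^{-\tau}+C(\log n)^3/n$. Both $\beta$ and $\beta^*$ have smallest singular value at least one, so $|\hat P-P|\le C|\beta-\beta^*|$. ∎

## APPENDIX D. PROOF OF THEOREM 3

We apply Theorem 11.3 of Györfi et al. (2002) to each slice. For a linear space $\mathcal V$ of real functions, the least squares fits based on $n'$ observations, truncated to $[-1,1]$, satisfy
$$E\operatorname{err}(m)^2\le CH\frac{(1+\log n')\dim\mathcal V}{n'}+8\inf_{q\in\mathcal V^H}\|q(X)-f(X)\|_2^2, \tag{D.1}$$
whatever the law of $X$. Projecting the fitted vector onto the unit ball preserves this bound.

Given $\epsilon>0$, regularity supplies an $L$-Lipschitz $g$ with $\|g(U)-G(U)\|_2\le\epsilon$. We may take $|g|\le1$.

(i) The first implication is Theorem 1. For the converse, suppose $|\hat P-P|\le\delta<1$. Then
$$\|g(B^\top\hat PX)-f(X)\|_2\le\epsilon+L\sqrt K\delta .$$
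The approximating function is bounded and $L$-Lipschitz in the $d$ estimated indices, whose second moments are bounded. It is therefore within $\epsilon$ of a histogram in those indices, with a number of cells depending only on $\epsilon$, $L$ and $K$. Choose $\delta$ small, and apply (D.1) and Markov's inequality on fresh observations.

(ii) We predict by polynomial regression, as in Chandrasekaran et al. (2024). Consider the continuous functions on $\mathbb R^d$ that are $o(e^{|u|/(2K)})$, with norm $\sup_u|g(u)|e^{-|u|/(2K)}$. Polynomials are dense in this space. Indeed, a continuous functional annihilating them is a signed measure with an exponential moment and all moments zero. Its Fourier transform is analytic and vanishes identically.

The $L$-Lipschitz functions bounded by one form a compact subset, by the Arzelà–Ascoli theorem. Hence a single degree $\kappa\ge1$ approximates all of them within $\epsilon$ in this norm. The tail assumption then gives a polynomial $q$ of degree at most $\kappa$ with
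$$\|q(B^\top X)-f(X)\|_2\le(1+\sqrt K)\epsilon .$$

Let $\mathcal V$ consist of all polynomials in $x$ of degree at most $\kappa$, so that $\dim\mathcal V\le(p+1)^\kappa$. Divide half of the sample into $\lceil\log_2n\rceil+1$ blocks, and fit a rule on every block but the last. By (D.1) and Markov's inequality, each rule has error at most $C\epsilon$ with probability at least $1/2$, where $C$ depends only on $K$. Select the rule with the smallest squared loss on the last block. By Hoeffding's inequality, its error is at most $2C\epsilon$, outside an event of probability $O(1/n)$.

Choose $\epsilon$ small enough for Theorem 1, with $\alpha=1/n$, or for Theorem 2. Applying that theorem to the other half of the sample completes the proof. ∎
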